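# The Value of Infeasible Solutions for Subset Selection with Dynamic Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a monotone function with submodularity ratio $\gamma$ under partition matroid constraints with changing thresholds, where only feasible solutions can be evaluated. Keeping a population across a change is known to save time. We ask whether it can also give a solution quality that no polynomial-time restart reaches, and show that it can.

For every fixed smallest threshold $b$, we determine the optimal approximation ratio as $\gamma\to0$, including its leading constant, in terms of how far evaluated solutions may exceed the thresholds. With feasible evaluations it is $\Theta(\gamma^{1+1/b}\log(1/\gamma))$. One unit of excess raises it to $\Theta(\gamma^{1+1/(b+1)})$, a second unit improves the constant, and further units leave the leading term unchanged. A past period with looser thresholds supplies this excess.

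## Introduction

Subset selection problems such as sparse regression have objective functions that are monotone but not submodular. Their difficulty is commonly measured by the submodularity ratio $\gamma$. Under a cardinality constraint, the greedy algorithm achieves the ratio $1-e^{-\gamma}$ (Das and Kempe 2011), which is optimal (Harshaw et al. 2019).

When constraints change over time, Pareto optimization can reuse its population. Roostapour et al. (2019) show this for the POMC algorithm of Qian et al. (2017) under a single constraint. Do and Neumann (2021) extend the analysis to partition matroids, with guarantees that depend on the smallest threshold $\bar d$. Unlike Qian et al., they assign fitness $-\infty$ to every infeasible solution. As a result, the thresholds also decide what can be learned about the objective. After a tightening, a running algorithm has seen values that a restarted one will never see. We ask what these values are worth.

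In two classical cases they are worth nothing in the worst case. Under a single cardinality constraint, the greedy algorithm evaluates only feasible sets. For submodular functions under any matroid, so does the local search of Filmus and Ward (2014), which attains the optimal ratio $1-1/e$. The question thus arises when several constraints meet a non-submodular objective.

In that setting, Chen, Feldman, and Karbasi (2018) obtain the ratio $(1+1/\gamma)^{-2}$ for any matroid, and Ward and Feldman (2026) study the standard greedy algorithm. Thiery and Ward (2022) and Zhang et al. (2026) give guarantees that involve a second parameter of the objective. The best published guarantee we know that depends on $\gamma$ alone is due to Fu et al. (2026). It is arbitrarily close to
$$1-\left(\frac{\gamma}{2-\gamma}\right)^{\gamma^2/(2(1-\gamma))}\sim\frac{\gamma^2}{2}\ln\frac1\gamma .$$

We determine the best ratio $\rho_\Delta(\gamma,b)$ attainable with polynomially many evaluations when $\bar d\ge b$ and evaluated sets may exceed each threshold by $\Delta$. For fixed $b$ and $\gamma\to0$,
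$$
\rho_\Delta(\gamma,b)\sim
\begin{cases}
\dfrac{1}{b^2(b+1)^{1/b}}\,\gamma^{1+1/b}\ln\dfrac1\gamma,&\Delta=0,\\[2mm]
(\alpha_1/b)\,\gamma^{1+1/(b+1)},&\Delta=1,\\[1mm]
(\alpha_2/b)\,\gamma^{1+1/(b+1)},&2\le\Delta\le\infty,
\end{cases}\tag{1}
$$
with explicit constants $\alpha_1<\alpha_2$ depending on $b$. For $b=2$, the three ratios are about $0.144\,\gamma^{3/2}\ln(1/\gamma)$, $0.816\,\gamma^{4/3}$ and $0.855\,\gamma^{4/3}$. For every $b\ge2$, feasible evaluations already improve on the guarantee of Fu et al. by a power of $1/\gamma$. For $b=1$, its leading term cannot be improved without infeasible evaluations.

We first define the model and an algorithm, and analyze the algorithm. We then prove matching hardness results and apply both to dynamic thresholds.

## Problem Formulation and Algorithm

Let $|V|=n\ge2$, and let $f:2^V\to\mathbb R^+$ be monotone and not identically zero, with $f(\emptyset)=0$. We write $f(L\mid X)=f(X\cup L)-f(X)$.

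**Definition 1.** The function $f$ is *$\gamma$-weakly submodular*, for $\gamma\in(0,1]$, if $\sum_{v\in L}f(v\mid X)\ge\gamma f(L\mid X)$ for all $X,L\subseteq V$.

This is the ratio used by Do and Neumann without its size restrictions. We assume that $\gamma$ is known.

**Definition 2.** Given a partition of $V$ into blocks $B_1,\dots,B_k$ and integer thresholds $1\le d_i\le|B_i|$, the problem is to maximize $f(X)$ subject to $|X\cap B_i|\le d_i$ for all $i$.

Let $d=\sum_id_i$ and $\bar d=\min_id_i$. By monotonicity, we can fix an optimal solution $OPT$ with $|OPT\cap B_i|=d_i$ for all $i$.

**Definition 3.** An oracle with *tolerance* $\Delta$ returns $f(X)$ if $|X\cap B_i|\le d_i+\Delta$ for all $i$, and $-\infty$ otherwise. Let $\rho_\Delta(\gamma,b)$ be the supremum of all $r$ for which some randomized algorithm, with polynomially many calls to this oracle, returns a feasible $X$ with $\mathbb Ef(X)\ge rf(OPT)$ on every $\gamma$-weakly submodular instance with $\bar d\ge b$.

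Tolerance $0$ gives the fitness function $f_1$ of Do and Neumann. Unless stated otherwise, asymptotic notation refers to $\gamma\to0$ with $b$ fixed.

For integers $q\ge1$, let
$$K_q=\frac{q+1}{\gamma},\qquad \omega_q=K_q^{1/q},\qquad \Lambda_q=\frac{\ln\omega_q}{\omega_q}<1 .$$
Let $m=b+1$ and $h=\sum_{j=2}^m1/j$. Define $\alpha_1,\alpha_2>0$ by
$$\sum_{j\ge1}\frac{(m+1)^{j-1}\alpha_1^{jm}}{(jm)!}=h=\frac{\alpha_2^m}{m!}.\tag{2}$$
Comparing the first term on the left with the right side shows $\alpha_1<\alpha_2$. Finally, put $\lambda_0=\Lambda_b$, $\lambda_1=\alpha_1\gamma^{1/m}$, and $\lambda_\Delta=\alpha_2\gamma^{1/m}$ for $\Delta\ge2$. Then (1) reads $\rho_\Delta(\gamma,b)\sim\gamma\lambda_\Delta/b$.

Both directions of the proof use a one-dimensional form of Definition 1. We write $\nabla\phi(c)=\phi(c+1)-\phi(c)$.

**Definition 4.** A non-decreasing sequence $\phi$ is *$\gamma$-concave* if $\phi(c')-\phi(c)\le\frac{c'-c}{\gamma}\nabla\phi(c)$ whenever $c<c'$.

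### Capped sampling algorithm

The algorithm learns a distribution $\mu_i$ on each block and evaluates sets with at most $q_i$ draws from $\mu_i$. Sampling from one distribution per block follows Zhang et al. (2026), and separate learners for the blocks appear in Streeter, Golovin, and Krause (2009). The averaging over time follows continuous greedy (Calinescu et al. 2011) and Filmus and Ward (2014). The new ingredient is the distribution of the number of draws.

For a cap $q$ and $0\le\lambda\le\Lambda_q$, let $p_0=1$, let $p_c=0$ for $c>q$, and let
$$p_c(\lambda)=\sum_{j\ge0}K_q^j\,\frac{\lambda^{c+jq}}{(c+jq)!}\qquad(1\le c\le q).$$
We have $p_1\le e^{\omega_q\lambda}/\omega_q\le1$, and $p_{c+1}\le p_c$ term by term. So there is a random variable $N_q(\lambda)\in\{0,\dots,q\}$ with $\Pr[N_q(\lambda)\ge c]=p_c(\lambda)$. Differentiation gives
$$p_1'=p_0+K_qp_q,\qquad p_{c+1}'=p_c\quad(1\le c<q).\tag{3}$$
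The term $K_qp_q$ fills empty blocks faster, to make up for the gains that full blocks cannot collect.

Fix caps $q_i$ and a horizon $\tau$ with $d_i\tau\le\Lambda_{q_i}$ for all $i$. For $t\in[0,\tau]$, the random set $X_t$ consists of $N_{q_i}(d_it)$ independent draws from each $\mu_i$, independently across blocks. Let $\pi_{i,c}$ be the probability that block $i$ makes $c$ draws. For $v\in B_i$, let $g_{i,c}(v)$ be the expectation of $f(v\mid X_t)$ when this number is fixed to $c$. Both quantities depend on $t$. The score $r(v)$ is defined by
$$r_t(v)=\sum_{c<q_i}\pi_{i,c}\,g_{i,c}(v)+\frac{\pi_{i,q_i}}{\gamma}\,g_{i,0}(v),\qquad r(v)=\int_0^\tau e^{\gamma(t-\tau)}r_t(v)\,dt .$$
An argument $\mu_i$ in place of $v$ denotes the average over $v\sim\mu_i$.

We obtain an unbiased estimate $\hat r(v)$ by drawing $t$ uniformly, replacing each $g_{i,c}(v)$ in the integrand by one sampled marginal gain, and multiplying by $\tau$. Since only $c<q_i$ occurs, every evaluated set respects the caps.

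**Algorithm 1** (parameters: caps $q_i$, horizon $\tau$, accuracy $\varepsilon$)

1. Set $U=n\gamma^{-2}\max_vf(\{v\})$ and $T=\lceil n^4\ln n/(\gamma^4\varepsilon^2)\rceil$. Let each $\mu_i$ be uniform.
2. Repeat $T$ times: record $\mu=(\mu_i)_i$, compute all $\hat r(v)$, multiply each $\mu_i(v)$ by $\exp\big(\sqrt{8\ln n/T}\;\hat r(v)/U\big)$, and normalize.
3. Choose a recorded $\mu$ uniformly at random. Return the set formed by $d_i$ independent draws from each $\mu_i$.

## Runtime Analysis

We first show that $X_\tau$ is good unless the optimal elements outscore the current distributions.

**Lemma 1.** *For every $\mu$,*
$$\mathbb Ef(X_\tau)\ge(1-e^{-\gamma\tau})f(OPT)-\sum_i\sum_{o\in OPT\cap B_i}\big(r(o)-r(\mu_i)\big).$$

*Proof.* Let $F(t)=\mathbb Ef(X_t)$. This is multilinear in the blocks' count distributions, and the $(c+1)$-st draw in block $i$ has expected gain $g_{i,c}(\mu_i)$. By (3), $F'(t)=\sum_id_iJ_i$, where, omitting the block index on the right,
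$$J_i=\sum_{c<q}p_c\,g_c(\mu_i)+K_q\pi_q\,g_0(\mu_i)\ \ge\ r_t(\mu_i)+\frac{q\pi_q}{\gamma}g_0(\mu_i).$$
The inequality uses $p_c\ge\pi_c$.

Let $o\in B_i$, let $Y=X_t\setminus B_i$, and let $v_1,\dots,v_q$ be draws from $\mu_i$. Monotonicity and Definition 1 give
$$g_q(o)\le\mathbb Ef(\{o,v_1,\dots,v_q\}\mid Y)\le\frac{g_0(o)+q\,g_0(\mu_i)}{\gamma}.$$
Hence
$$\mathbb Ef(o\mid X_t)\le r_t(o)+\frac{q\pi_q}{\gamma}g_0(\mu_i)\le J_i+r_t(o)-r_t(\mu_i).$$
Summing over $OPT$ and applying Definition 1 again,
$$\gamma\big(f(OPT)-F(t)\big)\le F'(t)+\sum_i\sum_{o\in OPT\cap B_i}\big(r_t(o)-r_t(\mu_i)\big).$$
Multiply by $e^{\gamma(t-\tau)}$ and integrate over $[0,\tau]$, using $F(0)=0$. ∎

If $q_i>d_i$, the set $X_\tau$ may be infeasible. The next lemma gives a condition under which fixing the number of draws loses nothing.

**Lemma 2.** *Let $q\in\{b+1,b+2\}$ and $\lambda\le\Lambda_q$, and suppose*
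$$p_1(\lambda)+\frac{p_{b+1}(\lambda)}{\gamma h}+\frac{(b+2)\,p_{b+2}(\lambda)}{\gamma}\le1.\tag{4}$$
*Then $\mathbb E\phi(N_q(\lambda))\le\phi(b)$ for every $\gamma$-concave $\phi$ on $\{0,1,\dots\}$.*

*Proof.* We may assume $\phi(0)=0$. For $c<b$, Definition 4 with $c'=m$ gives $\nabla\phi(c)\ge\frac{\gamma}{m-c}\nabla\phi(b)$. Summing yields $\nabla\phi(b)\le\phi(b)/(\gamma h)$. Also,
$$\nabla\phi(b+1)\le\phi(b+2)\le\frac{b+2}{\gamma}\phi(1)\le\frac{b+2}{\gamma}\phi(b).$$
In $\mathbb E\phi(N_q(\lambda))=\sum_cp_{c+1}\nabla\phi(c)$, the terms with $c<b$ total at most $p_1\phi(b)$. The claim now follows from (4). ∎

We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For any $T$ gain vectors with entries in $[0,U]$ on at most $n$ actions, the distributions produced by Step 2 collect a total gain at most $U\sqrt{T\ln n/2}$ below that of any fixed action.

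**Theorem 1.** *Suppose that every block has $d_i\tau\le\Lambda_{q_i}$ and satisfies one of the following:*

- *$q_i=d_i$;*
- *$d_i=b$, $q_i\in\{b+1,b+2\}$, and (4) holds at $\lambda=b\tau$.*

*Then Algorithm 1 uses $O(nT\max_iq_i)$ evaluations and returns a feasible $X$ with*
$$\mathbb Ef(X)\ge(1-e^{-\gamma\tau}-\varepsilon)f(OPT).$$

*Proof.* Every marginal gain is at most $f(V)\le n\max_vf(\{v\})/\gamma$. The coefficients in $r_t$ sum to at most $1/\gamma$, and $\tau<1$. So $0\le\hat r(v)\le U$. Singletons are feasible, so $U\le n\gamma^{-2}f(OPT)$.

The estimates are unbiased given the past. The regret bound therefore shows that the double sum in Lemma 1, averaged over the rounds, has expectation at most $dU\sqrt{\ln n/(2T)}\le\varepsilon f(OPT)$.

Now fix $\mu$, and replace the random numbers of draws in $X_\tau$ by $d_i$, one block at a time. When treating block $i$, let $\phi(c)$ be the expected objective value if that block makes $c$ draws. Definition 1, applied to draws $c+1,\dots,c'$, shows that $\phi$ is $\gamma$-concave. The replacement does not decrease the expectation, by monotonicity if $q_i=d_i$ and by Lemma 2 otherwise. The resulting set is distributed as the output. ∎

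**Theorem 2.** *For every $b\ge1$ and $0\le\Delta\le\infty$, we have $\rho_\Delta(\gamma,b)\ge(1-o(1))\,\gamma\lambda_\Delta/b$.*

*Proof.* It suffices to treat $\Delta\le2$. Replace each block with $d_i>2b+1$ by several copies, with thresholds in $[b+1,2b+1]$ that sum to $d_i$. Evaluate a set of copies by its set of originals. This preserves Definition 1 and the optimal value, and gives at most $n^2$ elements. Respecting the copies' thresholds implies respecting the original one.

Use $q_i=b+\Delta$ if $d_i=b$, and $q_i=d_i$ otherwise. Let $\tau=\lambda/b$, with $\lambda$ chosen as follows.

- If $\Delta=0$, take $\lambda=\Lambda_b$.
- If $\Delta=1$, take $\lambda=\alpha\gamma^{1/m}$ for a fixed $\alpha<\alpha_1$. Then $p_1=O(\lambda)$, $p_{b+2}=0$, and $p_{b+1}=\gamma\sum_{j\ge1}(m+1)^{j-1}\alpha^{jm}/(jm)!$.
- If $\Delta=2$, take $\lambda=\alpha\gamma^{1/m}$ for a fixed $\alpha<\alpha_2$. Then $K_{b+2}\lambda^{b+2}\to0$, so $p_c\sim\lambda^c/c!$ for $c\le b+2$. In particular, $p_{b+1}\sim\gamma\alpha^m/m!$ and $p_{b+2}=o(\gamma)$.

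By (2), condition (4) holds in the last two cases for small $\gamma$. Only finitely many caps occur, and $\Lambda_q=\Theta(\gamma^{1/q}\ln(1/\gamma))$, so all conditions $d_i\tau\le\Lambda_{q_i}$ hold for small $\gamma$ as well. Theorem 1 with $\varepsilon=\gamma^3$ gives the ratio $(1-o(1))\gamma\lambda/b$. For $\Delta\ge1$, let $\alpha\to\alpha_\Delta$. ∎

These ratios do not depend on the number of blocks, whereas the guarantee of Do and Neumann for POMC is at most $1/k$.

## Hardness Analysis

We hide an optimal solution in a symmetric function, following Nemhauser and Wolsey (1978), Vondrák (2013) and Harshaw et al. (2019). Its value grows along the curve $1-(1-x)^\gamma$, which appears in Chen, Feldman, and Karbasi (2018). Here symmetry is needed only up to $q=b+\Delta$ elements per block, so further gains can be reserved for the hidden elements. The following object describes the symmetric part.

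**Definition 5.** Let $q\le\infty$ and $R\ge1$. A *$(\gamma,R)$-barrier* is a family $(\phi_s)_{0\le s\le S}$ of sequences on $0\le c\le q+1$, continuously differentiable in $s$, such that for all $s$ and all $c,c'\le q$:

- (B1) $\phi_s$ is $\gamma$-concave, and $\nabla\phi_s(c')\le(R/\gamma)\nabla\phi_s(c)$;
- (B2) $\partial_s\phi_s(c)\le\nabla\phi_s(c)$;
- (B3) $\nabla\phi_S(c)\ge2$.

Its *height* is $H=\phi_0(b)+\max_s\big(s-\phi_s(0)\big)$.

By (B1), (B2) and continuity, $\nabla\phi_s(c)$ and $\partial_s\phi_s(c)$ are bounded above on their whole domains.

**Lemma 3.** *Suppose a $(\gamma,R)$-barrier of height $H$ exists for $q=b+\Delta$. For $0<\xi\le1/2$ and $\theta=\frac2\xi\ln\frac{8R}{\xi^2}$,*
$$\rho_\Delta\big((1-\xi)^3\gamma,\,b\big)\le\gamma H/b+\theta\gamma^2 .$$

*Proof.* In this proof $\gamma$ and the barrier are fixed. We choose, in this order, $\beta$ large, $\delta\le1/(4b)$ small and $k$ large, and then let $n\to\infty$.

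Take $k$ blocks of equal size with threshold $b$, so $d=kb$. Let $O$ consist of a uniformly random $b$-subset $O_i$ of each block. Define
$$c_i(X)=\min\Big\{q+1,\ \min\{q,|(X\cap B_i)\setminus O|\}+|X\cap O_i|\Big\},\qquad u_s(X)=\frac1k\sum_i\phi_s(c_i(X))-s .$$
Each $c_i$ is a matroid rank function. So if $L$ raises $c_i$ by $j$, at least $j$ elements of $L$ raise it by one individually. By (B1), each $u_s$ is therefore monotone and satisfies the inequality of Definition 1.

Let $\nu$ be $\beta$ times the Lebesgue measure on $[0,S]$, plus a unit mass at $S$. Put
$$G(X)=-\frac1\beta\ln\int e^{-\beta u_s(X)}\,d\nu(s),\qquad \psi(X)=\frac\gamma b\big(G(X)-G(\emptyset)\big)+\theta\gamma^2\frac{|X|}{d}.$$
With $x(X)=|X\cap O|/d$, the instance is
$$f(X)=\min\big\{1,\ \psi(X)+A(x(X))\big\},\qquad A(x)=1-\Big(\min\Big\{1,\frac{1-x}{1-\delta}\Big\}\Big)^{\gamma}.$$
It is monotone, with $f(\emptyset)=0$ and $f(O)=1$. We also write $A$ for the set function $A(x(\cdot))$.

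*Step 1: marginal gains of $\psi$.* Fix disjoint sets $X$ and $L$. Let $\mathbb E_s$ denote the average over $s$ with density proportional to $e^{-\beta u_s(X)}$ with respect to $\nu$. Put
$$w(L)=\sum_{v\in L}\mathbb E_su_s(v\mid X),\qquad W(L)=\frac\gamma bw(L)+\theta\gamma^2\frac{|L|}{d}.$$
Jensen's inequality gives
$$G(L\mid X)=-\tfrac1\beta\ln\mathbb E_se^{-\beta u_s(L\mid X)}\le\mathbb E_su_s(L\mid X)\le w(L)/\gamma .$$
Since $u_s(v\mid X)=O(1/k)$ uniformly, for large $k$ we also have
$$G(v\mid X)\ge\tfrac1\beta\,\mathbb E_s\big(1-e^{-\beta u_s(v\mid X)}\big)\ge(1-\xi)w(v).$$
Therefore
$$\gamma\,\psi(L\mid X)\le W(L),\qquad\sum_{v\in L}\psi(v\mid X)\ge(1-\xi)W(L).\tag{5}$$

*Step 2: the weight of the hidden elements.* Suppose $x(X)<\delta$. Let $O^\circ$ be the union of those $O_i$ that are disjoint from $X$. This omits at most a fraction $\delta b$ of the blocks. For $o\in O^\circ\cap B_i$ we have $c_i(X)\le q$ and $u_s(o\mid X)=\nabla\phi_s(c_i(X))/k$.

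By (B2), the quantity $\frac1b\sum_{o\in O^\circ}u_s(o\mid X)-1$ is at least $\partial_su_s(X)-O(\delta)$. By (B3), it is at least $1-O(\delta)$ at $s=S$. Moreover,
$$\beta\int_0^Se^{-\beta u_s(X)}\,\partial_su_s(X)\,ds+e^{-\beta u_S(X)}=e^{-\beta u_0(X)}>0 .$$
Averaging over $s$ thus gives, for small $\delta$,
$$w(O^\circ)\ge(1-\xi)b.\tag{6}$$
By (B1), the weights $w(o)$ for $o\in O^\circ$ are within a factor $R/\gamma$ of each other.

*Step 3: $f$ is $(1-\xi)^3\gamma$-weakly submodular.* Because $f$ is truncated at $1$, it suffices to prove
$$\sum_{v\in L}(\psi+A)(v\mid X)\ge(1-\xi)^3\gamma\,\min\{1,(\psi+A)(L\mid X)\}.\tag{7}$$
Let $x=x(X)$ and $p=|L\cap O|/d$. If $p=0$, then (5) suffices. If $p>0$ and $x\ge\delta$, convexity of $A$ on $[\delta,1]$ gives
$$\sum_{v\in L}A(v\mid X)\ge pA'(x)=\gamma\frac{p}{1-x}\big(1-A(x)\big)\ge\gamma A(L\mid X),$$
and (7) follows from (5).

Now let $x<\delta$. By (5), either of the following implies (7):
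$$\text{(a)}\ \ W(L)\ge(1-\xi)^2\gamma,\qquad\qquad\text{(b)}\ \ \gamma A(L\mid X)\le\xi W(L).$$
Put $\eta=1-x-p$. If $\eta\ge1/4$, the slope of $A$ on $[x,x+p]$ is at most $4\gamma$. Then (b) holds because $\theta\ge4/\xi$.

If $\eta<1/4$, then $|O^\circ\setminus L|\le\eta d$ and $|O^\circ\cap L|\ge d/2$. Hence $w(O^\circ\setminus L)\le(2R\eta/\gamma)\,w(O^\circ\cap L)$, and (6) gives
$$W(L)\ge\frac{(1-\xi)\gamma}{1+2R\eta/\gamma}+\frac{\theta\gamma^2}{2}.$$
If $2R\eta/\gamma\le\xi$, this implies (a). Otherwise the first denominator is at most $4R\eta/(\xi\gamma)$, so
$$\xi W(L)\ge\gamma^2\Big(\frac{\xi^2}{8R\eta}+\ln\frac{8R}{\xi^2}\Big)\ge\gamma^2\ln\frac1\eta\ge\gamma(1-\eta^\gamma)\ge\gamma A(L\mid X),$$
which is (b).

*Step 4: $O$ stays hidden.* If $X$ is within the tolerance, then $c_i(X)=|X\cap B_i|$, so $\psi(X)$ does not depend on $O$. Furthermore, $f(X)=\min\{1,\psi(X)\}$ unless $|X|<d/(\theta\gamma^2)$ and $|X\cap O|>\delta d$. For a fixed $X$, this exception has probability $O(n^{-\delta d})$ as $n\to\infty$.

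Consider an algorithm making at most $n^a$ evaluations, and take $k$ so large that $\delta d>a$. Fix its random bits and run it with the answers $\min\{1,\psi\}$. By a union bound, with probability tending to one, neither its answered queries nor its output is exceptional. It then behaves identically on $f$, and its output $X$ has $f(X)\le\psi(X)$.

Over feasible sets, $G(X)-G(\emptyset)$ is largest when all $c_i(X)=b$. This largest value is independent of $k$ and $n$. As $\beta\to\infty$, it tends to
$$\min_s\big(\phi_s(b)-s\big)-\min_s\big(\phi_s(0)-s\big)\le H .$$
Since $f(O)=1$, the lemma follows. ∎

We construct barriers from the linear system adjoint to (3), which explains why the constants match those of the algorithm.

**Lemma 4.** *For $\Delta\in\{0,1,\infty\}$ and $q=b+\Delta$, there is a $\big((1-o(1))\gamma,\ 2(b+2)\big)$-barrier of height at most $(1+o(1))\lambda_\Delta$.*

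*Proof.* We will choose a power series $y$ with non-negative coefficients, numbers $\sigma_c\ge0$ and $\kappa>0$, and $S=o(1)$. Set $a_c=y^{(c)}(s)+\sigma_c$ and
$$\phi_s(0)=\kappa\int_0^se^{-u}y(u)\,du,\qquad\nabla\phi_s(c)=\kappa e^{-s}a_c .$$
Telescoping gives $\partial_s\phi_s(c)=\kappa e^{-s}\big(y^{(c)}(s)-\sum_{j<c}\sigma_j\big)$, so (B2) holds.

For (B1), we verify the following for small $\gamma$, uniformly in $s\le S$ and for indices at most $q$:

1. $a_0\le a_c$ for all $c$, and $a_c=o(a_b)$ for $c<b$.
2. $a_b\le\frac{m-c}{\gamma}a_c$ for $c<b$.
3. $a_b+a_m\le(1+s)\frac{m+1-c}{\gamma}a_c$ for $c\le b$.
4. $a_j\le a_0/\gamma$ for $j>m$.

These suffice. In a sum $a_c+\dots+a_{c'-1}$, the terms with index below $b$ total $o(a_c/\gamma)$ by 1 and 2. By 1–4, the remaining terms total at most $(1+s)(c'-c)a_c/\gamma$. Also, every $a_c$ lies between $a_0$ and $2(b+2)a_0/\gamma$. By 1, condition (B3) follows from $\kappa e^{-S}y(S)\ge2$.

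*Case $\Delta=0$.* Write $K=K_b=m/\gamma$ and $\omega=\omega_b$. Let $y^{(b)}=Ky$, with $y^{(c)}(0)=m^c$ for $c<b$. Take
$$\sigma_c=0,\qquad\kappa=1/\omega,\qquad S=\ln(3b\omega)/\omega .$$
Once $K\ge m^b$, each derivative of $y$ at $0$ is at least $m$ times the previous one. So $a_{c+1}\ge ma_c$ for all $s\ge0$. Together with $a_b=ma_0/\gamma$, this gives 2. Since $a_b\ge K$, we also have $a_{b-1}\le m^{b-1}+sa_b=o(a_b)$, which gives 1. Conditions 3 and 4 are void.

For (B3), note that
$$y(S)\ge\sum_{j\ge0}\frac{(\omega S)^{jb}}{(jb)!}=\frac1b\sum_{z^b=1}e^{z\omega S}\sim\frac{e^{\omega S}}{b}=3\omega .$$
The height is at most $\kappa\sum_{c<b}m^c+S\sim\Lambda_b$.

*Case $\Delta\in\{1,\infty\}$.* Let $K=(m+1)/\gamma$ if $\Delta=1$, and $K=0$ if $\Delta=\infty$. With $\lambda=\lambda_\Delta$, take
$$y(s)=\frac{s^b}{b!}+\sum_{j\ge1}K^j\frac{s^{b+jm}}{(b+jm)!},\qquad\kappa=\frac1{y(\lambda)},\qquad S=3\lambda .$$
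Let $\sigma_c=\gamma/(m-c)$ for $c<b$, let $\sigma_b=0$, and let $\sigma_c=1/m$ for $c\ge m$. We have
$$y^{(m)}=Ky,\qquad y^{(c)}\le s\,y^{(c+1)}\ \ (c<b),\qquad1\le a_b\le1+sKy .$$
Assume $\gamma\le1/2$ is small enough that $(m+1)S\le1/2$.

For $c<b$ we get $a_0\le a_c\le(s+\gamma)a_b$. For $c\ge m$ we have $a_c=Ky+1/m\ge y+\gamma/m$, using $y\le s$ when $K=0$. This proves 1. Condition 2 follows from $a_b\le1+y/\gamma$.

For $c<b$ we have $Ky\le\frac{m+1-c}{\gamma}y^{(c)}$. This is immediate for $c=0$, and otherwise follows from $y\le sy^{(c)}$. Hence
$$a_b+a_m\le(1+s)Ky+1+\frac1m\le(1+s)\frac{m+1-c}{\gamma}a_c .$$
For $c=b$, use $a_m\le a_b/(2\gamma)+1/m\le a_b/\gamma$. This proves 3. Condition 4 arises only when $K=0$, and then $a_j=1/m\le a_0/\gamma$. Since $y(3\lambda)\ge3y(\lambda)$, (B3) holds too.

It remains to bound the height. By (2), $\int_0^\lambda y=\gamma h$. Thus $\phi_0(b)=\kappa\gamma h=\kappa\int_0^\lambda y\le\lambda$. Since $\kappa y$ is increasing and equals $1$ at $\lambda$,
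$$\phi_s(0)\ge e^{-S}\kappa\int_0^sy\ge e^{-S}\big(\phi_0(b)+s-\lambda\big).$$
Therefore $H\le\lambda+(1-e^{-S})(\lambda+S)\le\lambda+12\lambda^2$. ∎

**Theorem 3.** *For every $b\ge1$ and $0\le\Delta\le\infty$, we have $\rho_\Delta(\gamma,b)\sim\gamma\lambda_\Delta/b$. That is, (1) holds. The upper bound holds even when all thresholds equal $b$.*

*Proof.* Theorem 2 gives the lower bound. Since $\rho_\Delta\le\rho_\infty$, it suffices to prove the upper bound for $\Delta\in\{0,1,\infty\}$. For fixed $\xi$, Lemmas 3 and 4 give
$$\rho_\Delta\big((1-\xi)^4\gamma,\,b\big)\le(1+o(1))\,\gamma\lambda_\Delta/b+O(\gamma^2).$$
In every case $\gamma=o(\lambda_\Delta)$, so the last term is negligible. Rescaling $\gamma$ by $(1-\xi)^{-4}$ changes $\gamma\lambda_\Delta$ by a factor $1+O(\xi)$. Let $\xi\to0$. ∎

In particular, the first line of (1) bounds every polynomial-time algorithm that sees the objective through $f_1$ under static thresholds. This includes POMC with any mutation operator and any second objective computed from the constraints. We now return to the dynamic question. As in the experiments of Do and Neumann, all blocks share one threshold.

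**Theorem 4.** *Suppose the common threshold changes over time, and only currently feasible sets can be evaluated. Let the current threshold be $b$, and let the largest one so far be $b+\Delta$.*

1. *No algorithm with polynomially many evaluations in total guarantees a ratio above $(1+o(1))\gamma\lambda_\Delta/b$.*
2. *If a sufficiently large polynomial number of evaluations is allowed between changes, an algorithm that does not know future thresholds guarantees $(1-o(1))\gamma\lambda_\Delta/b$. For $\Delta\ge1$, it needs no evaluation after the latest change.*

*Proof.* Every answered query is within tolerance $\Delta$ of the current threshold, so the first part follows from Theorem 3.

For the second part, whenever the threshold reaches a new maximum $q$, run Algorithm 1 for every common threshold $b'\le q$. Use the cap $\min\{q,b'+2\}$, accuracy $\gamma^3$, and the largest horizon allowed by Theorem 1 for $b'$. All evaluated sets are feasible at that time. Keep the $q$ outputs as the population, and return the member computed for the current threshold. Its horizon is at least the one used in the proof of Theorem 2, which gives the ratio. ∎

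After a tightening to $b$, a restart is confined to $\rho_0(\gamma,b)$. The guarantee of the stored population is better by a factor
$$\Theta\!\left(\frac{\gamma^{-1/(b(b+1))}}{\ln(1/\gamma)}\right),$$
whatever polynomial run time the restart is given.

## Conclusions

We have determined the leading term of the optimal approximation ratio under partition matroid constraints, for every smallest threshold and every tolerance for infeasible evaluations. Discarding all infeasible solutions costs a power of $\gamma$, up to a logarithm, while tolerating two extra elements per block is asymptotically as good as tolerating any number. With a changing common threshold, the leading term depends on the history only through its maximum.

The results are asymptotic in $\gamma$ for fixed $b$, and the matching algorithm is a sampling method with a large polynomial run time. We have not shown that POMC, or another mutation-based Pareto optimizer, attains these ratios.

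## References

- Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Chen, L.; Feldman, M.; and Karbasi, A. 2018. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? *ICML*.
- Das, A.; and Kempe, D. 2011. Submodular meets spectral. *ICML*.
- Do, A. V.; and Neumann, F. 2021. Pareto optimization for subset selection with dynamic partition matroid constraints. *AAAI*. arXiv:2012.08738.
- Filmus, Y.; and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43(2).
- Fu, S.; Qiao, Y.; Tao, D.; Wan, Z.; and Zhang, Q. 2026. Poisson exchange beyond submodularity. arXiv:2609.24569.
- Harshaw, C.; Feldman, M.; Ward, J.; and Karbasi, A. 2019. Submodular maximization beyond non-negativity. *ICML*.
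- Nemhauser, G. L.; and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3).
- Qian, C.; Shi, J.-C.; Yu, Y.; and Tang, K. 2017. On subset selection with general cost constraints. *IJCAI*.
- Roostapour, V.; Neumann, A.; Neumann, F.; and Friedrich, T. 2019. Pareto optimization for subset selection with dynamic cost constraints. *AAAI*.
- Streeter, M.; Golovin, D.; and Krause, A. 2009. Online learning of assignments. *NIPS*.
- Thiery, T.; and Ward, J. 2022. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*.
- Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).
- Ward, J.; and Feldman, M. 2026. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008.
- Zhang, Q.; Huang, W.; Sun, Y.; Shu, Y.; Yu, Y.; and Tao, D. 2026. Multinoulli extension: A lossless continuous relaxation for partition-constrained subset selection. arXiv:2603.21492.
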